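\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathfrak{H}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{A universal concentration threshold and a central limit theorem for log-concave random polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $P_n$ be the convex hull of $n\ge 2d$ independent points with a common log-concave density on $\R^d$, and let $d\to\infty$. We show that, whatever the density, $P_n$ concentrates around a deterministic set in mean relative symmetric difference if and only if $\log n/\sqrt d\to\infty$. For $C\sqrt d\le\log n\le cd$ the best relative error has order exactly $\sqrt d/\log n$. The fluctuations are universal as well. If $x$ is a uniform random point of a convex body, $D(x)$ is its zonoid depth, and $N(x)$ further uniform points are needed to capture it, then $(N(x)D(x)-d)/(2\sqrt d)$ is asymptotically standard normal, uniformly in the body. The proofs use the recent solution of the Kannan--Lov\'asz--Simonovits conjecture.
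\end{abstract}

\section{Introduction}

Let $d\ge2$, let $\mu$ be a probability measure on $\R^d$ whose density $f$ is log-concave, and let $X_1,X_2,\dots$ be independent with law $\mu$. We ask how large $n$ must be for
\[
P_n=\mathrm{conv}\{X_1,\dots,X_n\}
\]
to be essentially deterministic, and what randomness then remains.

Fresen and Vitale \cite{FV}, sharpening the multivariate Gnedenko law of \cite{Fr}, compared $P_n$ with the expected convex hull $\E P_n$, the body with support function $\E\max_{i\le n}\langle\theta,X_i\rangle$. For centered $\mu$ and $n\ge\exp(7d\varepsilon^{-1}\log\varepsilon^{-1})$ they proved that with high probability
\begin{equation}\label{sandwich}
(1-\varepsilon)\E P_n\subseteq P_n\subseteq(1+\varepsilon)\E P_n .
\end{equation}
Exponentially many points are needed for this: a standard Gaussian vector has norm about $\sqrt d$, while $\E P_n$ is then a ball of radius at most $\sqrt{2\log n}$. Moreover, to deduce from (\ref{sandwich}) that the two bodies share most of their volume one needs $\varepsilon\ll1/d$, and so $\log n\gg d^2\log d$.

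For smaller samples, Dafnis, Giannopoulos and Tsolomitis \cite{DGT} compare $P_n$ with a centroid body up to constant dilations, which change volume by a factor $C^d$. The threshold results of \cite{DFM,BGP} concern the value of $\log n$ at which $P_n$ captures most of the mass. For a single point, put
\[
N(x)=\min\{n:x\in P_n\}.
\]
Wendel \cite{We} found the law of $N(x)$ at a center of symmetry. In general the median of $N(x)$ lies between $1/(2q)$ and $(3d+1)/q$, where $q$ is the half-space depth of $x$ \cite{HLO}.

In this paper we measure distance by the volume $|A\triangle B|$ of the symmetric difference. Concentration then begins at $\log n\approx\sqrt d$, for every log-concave measure. This scale appears in the work of Gorodzha, Hoehner and Kur \cite{GHK} on approximation of the Euclidean ball by polytopes; here no symmetry or smoothness is assumed. The approximating body is $M_{d/n}$, where
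\[
M_\delta=\Big\{\frac1\delta\int x\,\psi(x)\,d\mu(x):\ 0\le\psi\le1,\ \int\psi\,d\mu=\delta\Big\}
\]
is the zonoid trimmed region of Koshevoy and Mosler \cite{KM}, also called a metronoid \cite{HS}. The \emph{zonoid depth} of $x$ is $D(x)=\sup\{\delta:x\in M_\delta\}$. Expected convex hulls are Minkowski averages of these bodies \cite{MT}, which lets us return to the setting of \cite{FV}, with about $1.53\,n/d$ points in place of $n$.

The proof rests on a Markov kernel that preserves Lebesgue measure. It sends the centroid of a half-space to a random point of a random simplex built on the bounding hyperplane. We show that this step cannot increase depth by more than a Gaussian term of relative size $d^{-1/2}$. Since the kernel preserves volume, that one-sided bound must typically be an equality.

\section{Main results}

Throughout, $d\ge2$, the measure $\mu$ has a log-concave density on $\R^d$, and $C,c>0$ are universal constants.

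\begin{theorem}\label{threshold}
(a) If $\log n\ge C\sqrt d$, then
\[
\E|P_n\triangle M_{d/n}|\le C\frac{\sqrt d}{\log n}\,\E|P_n| .
\]
(b) If $2d\le n\le e^{cd}$, then for every Borel set $A\subseteq\R^d$,
\[
\E|P_n\triangle A|\ge\big(1-e^{-c\sqrt d/\log n}\big)\E|P_n| ,
\]
and an independent copy $P_n'$ of $P_n$ satisfies $\E|P_n\cap P_n'|\le e^{-cd/\log^2n}\,\E|P_n|$.
\end{theorem}

Let $d\to\infty$, with $\mu$ and $n\ge2d$ depending on $d$ in any way. By Theorem \ref{threshold}, there are deterministic sets $A$ with $\E|P_n\triangle A|=o(\E|P_n|)$ if and only if $\log n/\sqrt d\to\infty$. If $\log n=o(\sqrt d)$, two independent polytopes are almost disjoint in mean volume. We do not determine the limiting overlap when $\log n/\sqrt d$ tends to a positive constant.

On logarithmic average over $n$, an expected convex hull approximates $P_n$ equally well.

\begin{corollary}\label{hull}
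Let $m(n)=\lceil e^{1-\gamma}n/d\rceil$, where $\gamma$ is Euler's constant. If $\log n_0\ge C\sqrt d$, then
\[
\frac1{\log n_0}\sum_{n_0\le n\le n_0^2}\frac1n\cdot\frac{\E|P_n\triangle\E P_{m(n)}|}{\E|P_n|}\le C\frac{\sqrt d}{\log n_0}.
\]
\end{corollary}

The second theorem identifies the fluctuations. In it the probability is taken over both the point $x$ and the sample, and $\Phi$ is the standard normal distribution function.

\begin{theorem}\label{clt}
For every $\varepsilon>0$ there is $C_\varepsilon$ with the following property. Let $d\ge C_\varepsilon$ and $0<\delta\le\exp(-C_\varepsilon\sqrt d)$, and let $x$ be uniform in $M_\delta$ and independent of the sample. Then
\[
\sup_{t\in\R}\Big|\PP\big\{N(x)D(x)\le d+2t\sqrt d\big\}-\Phi(t)\Big|\le\varepsilon .
\]
If $\mu$ has bounded support, the same holds for $x$ uniform in the support.
\end{theorem}

\section{Notation}

Constants may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. We write $|\cdot|$ also for the Euclidean norm, $h_K$ for the support function of $K$, and $\Rightarrow$ for convergence in law. The variables $G,\mathcal E,\mathcal E_1,\mathcal E_2,\dots$ are independent; $G$ is standard normal and the others are standard exponential.

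Standard facts on log-concavity can be found in \cite{BGVV}. If $g$ is a log-concave density on $\R$ with distribution function $J$, then $J$ and $1-J$ are log-concave. In particular $g/J$ decreases, so
\begin{equation}\label{mono}
g(y)\le2g(y')\qquad\text{if }y\ge y'\text{ and }J(y')\ge1/2 .
\end{equation}
We use the Kannan--Lov\'asz--Simonovits inequality \cite[Theorem 1.1]{BKL}: if $X$ is log-concave with covariance at most $B\cdot\mathrm{Id}$, then for locally Lipschitz $F$,
\begin{equation}\label{kls}
\Var F(X)\le CB\,\E|\nabla F(X)|^2 .
\end{equation}
By the Gromov--Milman theorem it follows that for $1$-Lipschitz $F$,
\begin{equation}\label{conc}
\PP\{|F(X)-\E F(X)|>t\sqrt B\}\le Ce^{-ct}.
\end{equation}

We may assume that $\mu$ is centered and has been convolved with a small Gaussian, so that $\log f$ is smooth with bounded Hessian. Indeed, as the variance of the Gaussian tends to zero, the bodies $M_\delta$, $\E P_m$ and (under the obvious coupling) $P_n$ converge in the Hausdorff metric, with dominated volumes, and $D(x)$ and $N(x)$ converge almost surely for almost every $x\in M_\delta$. The last assertion of Theorem \ref{clt} follows from the first by letting $\delta\to0$.

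Put $K_t=M_{e^{-t}}$, $v(t)=\log|K_t|$ and $\phi=-\log D$, so that $K_t=\{\phi\le t\}$. Define $q_\theta(t)$ by $\mu\{\langle\theta,\cdot\rangle\ge q_\theta(t)\}=e^{-t}$. This function of $t$ is increasing and concave, which is the property exploited in \cite{FV}, and
\begin{equation}\label{support}
h_{K_t}(\theta)=\E q_\theta(t+\mathcal E)\le q_\theta(t+1).
\end{equation}
Thus $h_{K_t}(\theta)$ is concave in $t$ and vanishes at $0$. By the Brunn--Minkowski inequality $v$ is concave, and
\begin{equation}\label{slow}
|K_s|\le|K_t|\le(t/s)^d|K_s|\qquad(0<s\le t).
\end{equation}
By (\ref{support}), $D\le e\delta$ on any half-space of mass $\delta$. Finally, the definition of $M_\delta$ shows that for every affine function $\ell$,
\begin{equation}\label{depth}
D(x)\,\ell(x)\le\int\ell_+\,d\mu .
\end{equation}

\section{Proofs}

Let $\HH$ be a half-space of mass $\delta$ with boundary $H$, and let $\nu$ be the probability measure on $H$ with density proportional to $f$. Choose $d$ points of $H$ with joint density, relative to $\nu^{\otimes d}$, proportional to $\Delta^2$, where $\Delta$ is the $(d-1)$-volume of their convex hull. Independently choose an apex $X_0\in\HH$ with density, relative to $\mu$, proportional to the distance from $H$. Let $x^*$ be uniform in the resulting simplex. Independently, let $N^*$ be the time of the $(d+1)$-th success in Bernoulli trials with success probability $\delta$. We write $\E_\HH$ for expectation in this experiment.

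\begin{lemma}\label{rep}
Every $b\ne0$ is the centroid of $\mu(\cdot\mid\HH)$ for a unique half-space $\HH=\HH(b)$, whose mass is $D(b)$. For every measurable $F\ge0$,
\[
\E\int_{\R^d}F(x,N(x))\,dx=\int_{\R^d}\E_{\HH(b)}F(x^*,N^*)\,db .
\]
\end{lemma}

\begin{proof}
Write $\HH=\{\langle\theta,\cdot\rangle\ge r\}$ with $|\theta|=1$, and $\delta=e^{-t}$. Let $g=\int_Hf$, let $\Sigma$ be the covariance of $\nu$ on $\theta^\perp$, and let $a$ be the mean distance from $H$ under $\mu(\cdot\mid\HH)$. The centroid is $b=\nabla h_{K_t}(\theta)$.

If $\theta$ varies with $t$ fixed, then to first order $H$ turns about the centroid of $\nu$. Differentiating $b=\delta^{-1}\int_\HH x\,d\mu$ therefore gives Dupin's formula $\partial b/\partial\theta=(g/\delta)\Sigma$ on $\theta^\perp$. Also $\langle\theta,\partial_tb\rangle=h_{K_t}(\theta)-q_\theta(t)=a>0$, and $dt=(g/\delta)\,dr$. So the bodies $K_t$ are smooth, strictly convex and strictly increasing, and they exhaust $\R^d$. This proves the first claim, and
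\[
db=a\,(g/\delta)^d\det\Sigma\;dr\,d\theta .
\]

For $n\ge d$, the set $P_{n+1}\setminus P_n$ is tiled by the simplices with apex $X_{n+1}$ over the facets of $P_n$ visible from $X_{n+1}$. The Blaschke--Petkantschin formula \cite[Theorem 7.2.7]{SW}, applied to the vertices of a facet, shows that $\E\int_{P_{n+1}\setminus P_n}F(x,n+1)\,dx$ equals
\[
\binom nd(d-1)!\int_{S^{d-1}}\int_\R(1-\delta)^{n-d}g^d\Big(\int\Delta^2d\nu^{\otimes d}\Big)\frac{\delta a}d\,\E_\HH F(x^*,n+1)\,dr\,d\theta .
\]
Since $\int\Delta^2d\nu^{\otimes d}=d\det\Sigma/(d-1)!$, this is
\[
\int\binom nd\delta^{d+1}(1-\delta)^{n-d}\,\E_{\HH(b)}F(x^*,n+1)\,db .
\]
The coefficient is $\PP\{N^*=n+1\}$. Now sum over $n$.
\end{proof}

Let $T_n=\sum_{j=d+1}^n\mathcal E_j/j$. Then $e^{-T_n}$ has the law of the $(d+1)$-th smallest of $n$ uniform variables, so $\PP_{\HH(b)}\{N^*\le n\}=\PP\{T_n\ge\phi(b)\}$. In particular
\begin{equation}\label{vol}
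V_n:=\E|P_n|=\E|K_{T_n}| .
\end{equation}
For $n=d+1$ this is a form of Vitale's formula for random determinants \cite{V91}.

The next three lemmas prepare the comparison of $D(x^*)$ with $\delta$. Part (b) of the first rests on the local form of Pr\'ekopa's theorem; compare \cite{BBN}.

\begin{lemma}\label{cap}
(a) Let $\HH=\{Y\ge0\}$, with $Y$ affine, have mass at most $1/2$, and let $\mu_0=\mu(\cdot\mid\HH)$. Then $\|\ell\|_{L^2(\nu)}\le C\|\ell\|_{L^2(\mu_0)}$ for all affine $\ell$. The two norms are comparable if $\ell$ and $Y$ are uncorrelated under $\mu_0$.

(b) Let $(Y,Z)\in\R\times\R^{d-1}$ be affine coordinates. Let $g$ be the density of $Y$, let $\nu_y$ be the law of $Z$ given $Y=y$, and put $\rho(y)=(\operatorname{tr}\operatorname{Cov}\nu_y)^{1/2}$. If $\operatorname{Cov}\nu_y\le B\cdot\mathrm{Id}$, then
\[
\rho'(y)^2\le CB\,(-\log g)''(y).
\]
\end{lemma}

\begin{proof}
(a) Scale $Y$ to have variance $1$ under $\mu_0$. By (\ref{mono}) its density at $0$ is at least $c$, and hence its mean is at most $C$. Write $\ell=\alpha_0+\alpha_1Y+\alpha_2\ell_0$, where under $\mu_0$ the function $\ell_0$ is centered, has variance $1$ and is uncorrelated with $Y$. Then $\|\ell\|_{L^2(\mu_0)}\asymp|\alpha_0|+|\alpha_1|+|\alpha_2|$.

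An isotropic log-concave density in the plane is at most $Ce^{-c|x|}$. So the density of $\ell_0$ under $\nu$ is at most $Ce^{-c|s|}$, which gives it bounded mean and variance $\asymp1$. Thus $\|\ell\|_{L^2(\nu)}\asymp|\alpha_0|+|\alpha_2|$.

(b) Write the density as $e^{-U(y,z)}$. Gradients are in $z$ and integrals are against $\nu_y$, whose mean we call $a$. Put $\chi=U_y-\int U_y$. Differentiation gives
\[
(-\log g)''=\int U_{yy}-\int\chi^2,\qquad 2\rho\rho'=-\int|z-a|^2\chi .
\]
Let $\mathcal Lu=\operatorname{tr}\nabla^2u-\langle\nabla U,\nabla u\rangle$. The functions $\mathcal Lu$ with $u\in C_c^\infty$ are dense among the mean zero functions in $L^2(\nu_y)$ \cite{CFM}. Put $\epsilon=\int(\chi-\mathcal Lu)^2$, so that $\int\chi^2=\epsilon+2\int\chi\,\mathcal Lu-\int(\mathcal Lu)^2$. Integration by parts and Bochner's formula give
\[
(-\log g)''+\epsilon=\int\big(U_{yy}+2\langle\nabla U_y,\nabla u\rangle+\langle\nabla^2U\nabla u,\nabla u\rangle\big)+\int\|\nabla^2u\|_{HS}^2 .
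\]
The first integrand is nonnegative by convexity. By (\ref{kls}), applied to each $\partial_iu$,
\[
\Big|\int|z-a|^2\mathcal Lu\Big|=2\Big|\int\langle z-a,\nabla u\rangle\Big|\le C\rho\sqrt{B\big((-\log g)''+\epsilon\big)} .
\]
Let $\epsilon\to0$.
\end{proof}

\begin{lemma}\label{edge}
Let $S=\sum S_i$, where the $S_i$ are independent, centered and log-concave, with standard deviations $\sigma_i\le c$ and $\sigma^2=\sum\sigma_i^2\in[1/2,4]$. Put $\epsilon=|\sum\E S_i^3|+\sum\sigma_i^4$. Then for all $u\in\R$,
\[
|\E(S-u)_+-\E(\sigma G-u)_+|\le C\epsilon\,e^{-2|u|}.
\]
\end{lemma}

\begin{proof}
Replacing $S$ by $-S$ if necessary, assume $u\ge0$. Let $M(z)=\E e^{zS}$. By Laplace inversion the left side is at most
\[
e^{-2u}\int_{\operatorname{Re}z=2}|M(z)-e^{\sigma^2z^2/2}|\,|z|^{-2}\,|dz| .
\]
Let $\tau=(\sum\sigma_i^4)^{1/4}\ge\max\sigma_i$. For $|z|\le c/\tau$, Taylor expansion bounds $|\log M(z)-\sigma^2z^2/2|$ both by $C\epsilon|z|^4$ and by $\sigma^2|z|^2/4$. This range contributes at most $C\epsilon$ to the integral.

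A log-concave variable with standard deviation $s$ has density at most $1/s$, and so by a classical estimate its characteristic function at $t$ has modulus at most $\exp(-c\min(s^2t^2,1))$. Apply this to the law of $S_i$ tilted by $e^{2S_i}$, whose variance is $\asymp\sigma_i^2$. We get $|M(z)|\le Ce^{-c/\tau^2}\le C\epsilon$ for $|z|>c/\tau$. The Gaussian term obeys the same bound there.
\end{proof}

In the next lemma $\nu$ is isotropic and log-concave on $\R^{d-1}$, and $\hat z=(1,z)$. The points $Z_1,\dots,Z_d$ have density $\det(\hat z_1,\dots,\hat z_d)^2/d!$ relative to $\nu^{\otimes d}$, while $Z_1^\circ,\dots,Z_d^\circ$ are independent with law $\nu$. For fixed weights $\lambda_i\ge0$ put
\[
\xi=\sum\lambda_iZ_i,\qquad\xi^\circ=\sum\lambda_iZ_i^\circ,\qquad\sigma^2=\E|\xi^\circ|^2=(d-1)|\lambda|^2 .
\]
For a symmetric $d\times d$ matrix $Q$ let $\Theta(Q)=\int\langle Q\hat z,\hat z\rangle\,z\,d\nu(z)$.

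\begin{lemma}\label{det}
(a) If $F$ is $1$-Lipschitz, then $\PP\{|F(\xi)-\E F(\xi^\circ)|>t|\lambda|\}\le Ce^{-ct}$. The same holds with $F(\xi^\circ)$ in place of $F(\xi)$.

(b) We have $|\Theta(Q)|\le C\|Q\|_{HS}$. If $X$ is log-concave in $\R^d$ and $\E X\otimes X\le B\cdot\mathrm{Id}$, then $\E|\Theta(X\otimes X)|^2\le CB^2d$.

(c) If $d\to\infty$, $\sum\lambda_i=1$, $\sigma^2\to2$ and $\sum\lambda_i^4=O(d^{-3})$, then $\sqrt d\,(|\xi|^2-\sigma^2)\Rightarrow\sqrt8\,G$.
\end{lemma}

\begin{proof}
We sample the points one at a time, as in \cite{HKPV}. Let $\Pi_k$ be the orthogonal projection onto $\{\hat Z_1,\dots,\hat Z_{k-1}\}^\perp$, of rank $r_k=d-k+1$. Given the past, $Z_k$ has density $\omega_k(z)=|\Pi_k\hat z|^2/r_k$ relative to $\nu$. By (\ref{kls}), $\Var_\nu\langle Q\hat z,\hat z\rangle\le C\|Q\|_{HS}^2$. In particular
\begin{equation}\label{omega}
\int(\omega_k-1)^2\,d\nu\le C/r_k .
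\end{equation}
By exchangeability assume $\lambda_1\ge\dots\ge\lambda_d$. Chebyshev's sum inequality then gives
\begin{equation}\label{cheb}
\sum\lambda_k^p\,r_k^{-1/2}\le2d^{-1/2}\sum\lambda_k^p\qquad(p=1,2).
\end{equation}

(a) Let $F_k(z_1,\dots,z_k)=\E F(\sum_{i\le k}\lambda_iz_i+\sum_{i>k}\lambda_iZ_i^\circ)$. As a function of $z_k$, the difference $F_k-F_{k-1}$ is $\lambda_k$-Lipschitz with $\nu$-mean zero. By (\ref{conc}), (\ref{omega}) and Cauchy--Schwarz, for $|s|\lambda_k\le c$,
\[
\int e^{s(F_k-F_{k-1})}\omega_k\,d\nu\le1+Cs^2\lambda_k^2+C|s|\lambda_kr_k^{-1/2}.
\]
Take $s=\pm c/|\lambda|$ and iterate. By (\ref{cheb}), $\E e^{s(F(\xi)-F_0)}\le C$. For $\xi^\circ$ replace $\omega_k$ by $1$.

(b) The first bound follows from the variance estimate above, because $\nu$ is isotropic. It implies that each coordinate of $\Theta(X\otimes X)$ has the form $\langle AX,X\rangle$ with $\|A\|_{HS}\le C$, and so has variance at most $CB^2$ by (\ref{kls}). Also $|\Theta(\E X\otimes X)|^2\le CB^2d$.

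(c) With $S_k=\sum_{i\le k}\lambda_iZ_i$,
\[
|\xi|^2-\sigma^2=\sum\lambda_k^2(|Z_k|^2-d+1)+2\sum\lambda_k\langle Z_k,S_{k-1}\rangle .
\]
By (\ref{conc}) and (\ref{omega}), $|Z_k|^2-d+1$ has conditional mean $O(\sqrt{d/r_k})$ and conditional variance $O(d)$. By (\ref{cheb}) the first sum is $O(1/d)$ in $L^1$.

Likewise $\langle Z_k,S_{k-1}\rangle$ has conditional variance $|S_{k-1}|^2(1+O(r_k^{-1/2}))$ and conditional fourth moment $O(|S_{k-1}|^4)$. By (a), $|S_k|^2=(d-1)\sum_{i\le k}\lambda_i^2+O(d^{-1/2})$ in $L^2$. So, after multiplication by $\sqrt d$, the martingale part of the second sum satisfies Lyapunov's condition, and its predictable variation tends to $\lim2\sigma^4=8$. By the martingale central limit theorem it remains to show that the drift
\[
\sum_k\lambda_kr_k^{-1}\langle\Theta(\Pi_k),S_{k-1}\rangle
\]
is $o(d^{-1/2})$ in $L^1$.

Fix $\epsilon\in(0,1/2)$. Since $\lambda_k\le1/k$ and $|\Theta(\Pi_k)|\le C\sqrt{r_k}$, the terms with $r_k<\epsilon d$ contribute at most $C\sqrt{\epsilon/d}$. Let $r_k\ge\epsilon d$, and suppose first that the points are independent. Deleting $Z_i$ changes $\Pi_k$ to $\Pi'=\Pi_k+X\otimes X/|X|^2$, where $X=\Pi'\hat Z_i$. Given the other points, $\PP\{|X|^2<r_k/2\}\le C/r_k$, so (b) yields
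\[
\E|\Theta(\Pi')-\Theta(\Pi_k)|^2\le C/r_k+Cd/r_k^2\le C_\epsilon/d .
\]
By the Efron--Stein inequality $\E|\Theta(\Pi_k)-\bar\Theta|^2\le C_\epsilon$, where $\bar\Theta=\E\Theta(\Pi_k)$. Also $\E\langle\bar\Theta,S_{k-1}\rangle^2\le Cd|\lambda|^2\le C$.

By (\ref{omega}), the true law of $Z_1,\dots,Z_{k-1}$ has a density of $L^2$ norm at most $C_\epsilon$ relative to the independent one. Hence $|\Theta(\Pi_k)-\bar\Theta|$ and $|\langle\bar\Theta,S_{k-1}\rangle|$ have true means at most $C_\epsilon$. The event $|S_{k-1}|>2$ is negligible by (a). Thus $\E|\langle\Theta(\Pi_k),S_{k-1}\rangle|\le C_\epsilon$, and these terms contribute at most $C_\epsilon/d$.
\end{proof}

We return to the experiment attached to a half-space $\HH$ of mass $\delta$, and put
\[
\zeta=\log\big(\delta/D(x^*)\big).
\]
Since $x^*\in\HH$, always $\zeta\ge-1$. The following is the main estimate.

\begin{lemma}\label{key}
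(a) If $\delta\le1/6$, then $\PP\{\zeta\le-s\}\le Ce^{-cs\sqrt d}$ for all $s>0$.

(b) There is a random variable $\Gamma$, a function of the simplex and of $x^*$, such that along every sequence of pairs $(\mu,\HH)$ with $d\to\infty$ and $\delta\to0$,
\[
\Gamma\Rightarrow\sqrt3\,G\qquad\text{and}\qquad\sqrt d\,\zeta\ge\Gamma-o_P(1).
\]
\end{lemma}

\begin{proof}
In (a) it suffices to treat $C/\sqrt d\le s\le c$, so $d$ is large throughout. Put $\bar\mu=\mu/\delta$. Choose an affine function $Y$ with $\HH=\{Y\ge0\}$, scaled so that its density $g$ under $\bar\mu$ has $g(0)=1$. By log-concavity,
\begin{equation}\label{tail}
\bar\mu\{Y\ge y\}\le e^{-y}\qquad(y\in\R).
\end{equation}
Let $\mu_j=\mu(\cdot\mid Y\ge-j)$. Complete $Y$ to affine coordinates $(Y,Z)$ with $Z$ isotropic under $\nu$. Subtracting multiples of $Y$, we make $Z$ uncorrelated with $Y$ under $\mu_0$. By Lemma \ref{cap}(a), $\|\langle u,Z\rangle\|_{L^2(\mu_0)}\le B_0|u|$ for a universal $B_0\ge1$. For $w\in\R^{d-1}$ define
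\[
W_w=Y+\langle w,Z\rangle,\qquad\Psi(w)=\int(W_w-1)_+\,d\bar\mu,\qquad\Psi_4(w)=\int(W_w)_+^4\,d\bar\mu .
\]
Both $\Psi$ and $\Psi_4$ are convex, and $0\le\Psi\le\Psi_4$.

We have $x^*=(1-\lambda_0)(0,\xi)+\lambda_0X_0$. Here $\xi$ is as in Lemma \ref{det}, with random weights $\lambda_i=\mathcal E_i/\sum_{j\le d}\mathcal E_j$, and $\PP\{\lambda_0>t/d\}\le e^{-t}$. The density of $X_0$ is bounded in $L^2(\mu_0)$, so $\langle u,Z(X_0)\rangle$ has exponential tails, uniformly in unit $u$. Let $w$ be a function of $\xi$ and let $t\ge1$. By (\ref{depth}), outside an event of probability $Ce^{-ct}$,
\begin{equation}\label{test}
e^{-\zeta}\le\frac{\Psi(w)}{\langle w,\xi\rangle-1-Ct^2/d}
\end{equation}
whenever $|w|,|\xi|\le5$ and the denominator is positive. We shall mostly take $w=\xi$, for which we expect $|\xi|^2\approx2$ and $\Psi(\xi)\lesssim1$.

\medskip\noindent\emph{Step 1: a criterion for bounding $\Psi_4$.} Let $B\ge\max(1,3B_0|w|)$ and
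\[
a_j=\bar\mu\{-j\le Y\le1-j,\ W_w\ge-B\}.
\]
We claim that if $a_J\le1/4$ for an integer $J\ge1$, then $\Psi_4(w)\le C(B,J)$.

The set $\{0\le Y\le1,\ |\langle w,Z\rangle|\le B\}$ has $\bar\mu$-measure at least $1-1/e-1/9>1/2$. So $1/2\le a_0\le1$. By Pr\'ekopa's theorem $a_j$ is log-concave in $j$, whence $a_j\le2^{-j/J}$ for $j\ge J$. With (\ref{tail}) this gives $\bar\mu\{W_w\ge-B\}\le C(J)$. The log-concave function $y\mapsto\bar\mu\{W_w\ge y\}$ drops by at least $1/2$ between $-B$ and $B+1$. It therefore decays exponentially from there on, at a rate depending only on $B$ and $J$. This proves the claim.

For unit $u$, the variable $\langle u,Z\rangle$ is log-concave under $\mu_3$ and lies in $[-2B_0,2B_0]$ with probability at least $3e^{-3}/4$. So its second moment is bounded. With $B=1$, Chebyshev's inequality gives $a_3\le C|w|^2$. Hence $\Psi_4\le C$ on a centered ball of universal radius $c_1$. On $\{Y\ge-j\}$ we have $c_1|\langle u,Z\rangle|\le j+\max_\pm(W_{\pm c_1u})_+$. Consequently
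\begin{equation}\label{cov}
\|\langle u,Z\rangle\|_{L^2(\mu_j)}\le C(1+j)|u|\qquad(j\ge0).
\end{equation}

\medskip\noindent\emph{Step 2: a thin shell.} Log-concavity of the two tails of $Y$ gives $(\log g)'(0)\ge-1$ and $(\log g)'(-1)\le e/(\delta^{-1}-e)\le1$. Thus $\int_{-1}^0(-\log g)''\le2$. By (\ref{cov}) and Lemma \ref{cap}(a), $\nu_y$ has bounded mean and covariance for $y\in[-1,0]$. By Lemma \ref{cap}(b), $\rho(y)=\sqrt d+O(1)$ there, and $g(y)\ge1/2$ by (\ref{mono}). Applying (\ref{kls}) to $\nu_y$ we obtain
\[
\mu_j\big\{\big||Z|-\sqrt d\big|\le C\big\}\ge e^{-j}/4\qquad(j\ge1).
\]
Now (\ref{conc}) and (\ref{cov}) give $\mu_j\{||Z|-\sqrt d|\ge Cj(j+t)\}\le e^{-j-t}$ for $j\ge1$ and $t\ge0$.

Put $\beta=|Z|^2/(d-1)-1$ and $R=d^{1/5}$. By (\ref{tail}), for $F\ge0$,
\begin{equation}\label{sum}
\int Fe^{-2|Y|}\,d\bar\mu\le C\sum_{j\ge1}e^{-j}\int F\,d\mu_j .
\end{equation}
Therefore
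\begin{equation}\label{shell}
\int\beta^2e^{-2|Y|}\,d\bar\mu\le C/d,\qquad\bar\mu\{Y\ge-R,\ |\beta|>1/2\}\le e^{-cd^{3/10}}.
\end{equation}

\medskip\noindent\emph{Step 3: the point $\xi$ lies where $\Psi$ is Lipschitz.} Apply (\ref{conc}) to the $\ell_1$, $\ell_2$ and $\ell_3$ norms of $(\mathcal E_1,\dots,\mathcal E_d)$. With probability at least $1-Ce^{-cs\sqrt d}$,
\begin{equation}\label{good}
|\sigma^2-2|+d^{3/2}\sum\lambda_i^3\le s .
\end{equation}
From now on we condition on such weights. For fixed $z$ with $|\beta(z)|\le1/2$, the sum $\langle\xi^\circ,z\rangle$ satisfies the hypotheses of Lemma \ref{edge}, with variance $\sigma^2(1+\beta(z))$, and $\E e^{8\langle\xi^\circ,z\rangle}\le C$.

Take $w=4\xi^\circ$ and $B=60B_0$ in Step 1. By (\ref{tail}) and (\ref{shell}),
\[
\E a_J\le e^{-cd^{3/10}}+Ce^Je^{-2(J-1-B)}\le1/16
\]
for a suitable universal $J$. Also $\PP\{|\xi^\circ|>5\}\le1/8$. So there is a universal $A_0$ such that the convex set $\mathcal W=\{\Psi_4\le A_0\}$ contains the ball of radius $c_1$ and $\PP\{\xi^\circ\in\frac14\mathcal W\}\ge1/2$.

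Apply Lemma \ref{det}(a) to the distance from $\frac14\mathcal W$. Each of $\xi$ and $\xi^\circ$ then lies in $\frac12\mathcal W$ with probability at least $1-Ce^{-c\sqrt d}$. The function $\Psi$ is convex and bounded on $\mathcal W$, hence $C$-Lipschitz on $\frac34\mathcal W$. Extend it from there to a $C$-Lipschitz function with values in $[0,A_0]$, and let $\bar\Psi$ be the mean of the extension at $\xi^\circ$. By Lemma \ref{det}(a), for $0<t\le1$,
\begin{equation}\label{typical}
\PP\big\{|\Psi(\xi)-\bar\Psi|+\big||\xi|^2-\sigma^2\big|>t\big\}\le Ce^{-ct\sqrt d},
\end{equation}
and likewise for $\xi^\circ$.

\medskip\noindent\emph{Step 4: the mean, and the proof of (a).} As in the central limit problem for convex bodies \cite{ABP}, we average over the direction first. Let $\Omega=\{Y\ge-R,\ |\beta|\le1/2\}$ and $w\in\frac12\mathcal W$. If $Y<-R$ and $W_w>1$, then $W_{2w}=2W_w-Y\ge\max(W_w,R)$. So $\{Y<-R\}$ contributes at most $A_0R^{-3}$ to $\Psi(w)$. By H\"older's inequality and (\ref{shell}), the whole complement of $\Omega$ contributes $O(d^{-3/5})$.

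On $\Omega$ we apply Lemma \ref{edge} with $u=1-Y$. Its error parameter is
\[
\epsilon(z)=\Big|\int\langle z,z'\rangle^3\,d\nu(z')\Big|\sum\lambda_i^3+|z|^4\sum\lambda_i^4\le Cs .
\]
Taylor expansion in the variance gives
\[
\E\big(y+\sigma\sqrt{1+\beta}\,G-1\big)_+\le\E(y+\sigma G-1)_++\beta k(y)+C\beta^2e^{-2|y|},
\]
with $0\le k(y)\le Ce^{-2|y|}$. Moreover $\int\E(Y+\sigma G-1)_+\,d\bar\mu=e^{\sigma^2/2-1}-\vartheta$, where by (\ref{tail})
\[
\vartheta=\int_\R\big(e^{-y}-\bar\mu\{Y\ge y\}\big)\,\PP\{\sigma G\ge1-y\}\,dy\ge0 .
\]
Altogether
\begin{equation}\label{mean}
\bar\Psi\le e^{\sigma^2/2-1}-\vartheta+\int_\Omega\beta k(Y)\,d\bar\mu+C\int_\Omega\epsilon(Z)e^{-2|Y|}\,d\bar\mu+Cd^{-3/5}.
\end{equation}
By (\ref{shell}) and (\ref{good}), $\bar\Psi\le1-\vartheta+Cs$. Now use (\ref{typical}) with $t=s$, and (\ref{test}) with $w=\xi$ and $t=s\sqrt d$. We get $e^{-\zeta}\le1+Cs$ with probability at least $1-Ce^{-cs\sqrt d}$, which proves (a).

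\medskip\noindent\emph{Step 5: the proof of (b).} Put $\Gamma=\sqrt d\,(|\xi|^2/2-1)$. By the delta method $\sqrt d\,(\sigma^2-2)\Rightarrow2G$, since $\Var(\mathcal E^2-4\mathcal E)=4$. Also $d^3\sum\lambda_i^4$ is tight. Lemma \ref{det}(c), applied conditionally on the weights, shows that $\Gamma$ is asymptotically centered normal with variance $(4+8)/4=3$.

For the inequality we may, by tightness, take deterministic weights with $\sigma^2=2+O(d^{-1/2})$ and $\sum\lambda_i^4=O(d^{-3})$. They satisfy (\ref{good}) with $s=O(d^{-1/2})$. We may also pass to subsequences. If $\lim\bar\Psi<1$, then by (\ref{test}) $\zeta$ exceeds a positive constant with probability tending to one, which is more than we need. So assume $\bar\Psi\to1$.

Then $\vartheta\to0$, so $\bar\mu\{Y\ge y\}\to e^{-y}$ for every $y$. Derivatives of concave functions converge when the functions converge to an affine limit. Using this twice, we get first $g(y)\to e^{-y}$ and then $\int_{-j}^j(-\log g)''\to0$ for each fixed $j$. For $|y|\le j$, the mean and covariance of $\nu_y$ are eventually bounded in terms of $j$, by (\ref{cov}) and Lemma \ref{cap}(a). Lemma \ref{cap}(b) gives $\rho(y)-\sqrt{d-1}\to0$, and hence $\int\beta\,d\nu_y=o(d^{-1/2})$, uniformly for $|y|\le j$.

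Consider the first integral in (\ref{mean}). By (\ref{shell}) the region $|Y|>j$ contributes at most $Ce^{-j/2}d^{-1/2}$, and removing the restriction $|\beta|\le1/2$ costs $O(1/d)$. So this integral is $o(d^{-1/2})$. For the second, note that $\int\langle z,z'\rangle^3d\nu(z')=\langle\Theta((0,z)\otimes(0,z)),z\rangle$. By Lemma \ref{det}(b) and (\ref{cov}), its $L^1(\mu_j)$ norm is at most $Cj^3d$ for $j\ge1$. Since $\sum\lambda_i^3=O(d^{-2})$, (\ref{sum}) shows that the second integral is $O(1/d)$. Therefore
\begin{equation}\label{fine}
\bar\Psi\le\sigma^2/2+o(d^{-1/2}).
\end{equation}

Next we claim that $\|\nabla^2\Psi(w)\|_{op}\le C$ if $w\in\frac34\mathcal W$ and $\Psi(w)\ge1/2$. For unit $u$,
\[
\partial_u^2\Psi(w)=p\;\E\big[\langle u,Z\rangle^2\mid W_w=1\big],
\]
where $p$ is the density of $W_w$ at $1$ under $\bar\mu$. We have $\bar\mu\{W_w\ge1/2\}\le16A_0$ and $\delta\to0$, so $p\le C$ by (\ref{mono}). H\"older's inequality gives $\bar\mu\{W_w\ge1\}\ge c$. On this half-space $\frac{c_1}4|\langle u,Z\rangle|\le\max_\pm(W_{w\pm c_1u/4})_+$, and $w\pm c_1u/4\in\mathcal W$. Lemma \ref{cap}(a) now bounds the conditional expectation, proving the claim.

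Let $\mathcal R(w)=\Psi(w)-|w|^2/2$ and
\[
\mathcal T=\big\{w\in\tfrac12\mathcal W:\ |\Psi(w)-\bar\Psi|+\big||w|^2-\sigma^2\big|\le d^{-1/3}\big\}.
\]
Each of $\xi,\xi^\circ$ lies in $\mathcal T$ with probability at least $1-C\exp(-cd^{1/6})$. The gradient and Hessian of $\mathcal R$ are bounded within a fixed distance of $\mathcal T$, so $|\nabla\mathcal R|$ is $C$-Lipschitz on $\mathcal T$. Apply Lemma \ref{det}(a) to a Lipschitz extension. We may then shrink $\mathcal T$, keeping a probability bound of the same form, so that $|\nabla\mathcal R|$ is within $d^{-1/3}$ of a number $\alpha$ on $\mathcal T$. There are two cases.

Suppose $\lim\alpha>0$. For $\xi\in\mathcal T$, the function $w\mapsto\Psi(w)-\langle w,\xi\rangle+1$ has value $o(1)$ and gradient $\nabla\mathcal R(\xi)$ at $w=\xi$. At $w=\xi-c\nabla\mathcal R(\xi)$ it is thus at most $o(1)-c\alpha^2/2$. By (\ref{test}), $\zeta$ again exceeds a positive constant with probability tending to one.

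Suppose $\alpha\to0$. Then $\mathcal R$ is $o(1)$-Lipschitz on $\mathcal T$. For points at distance at most $d^{-1/6}$ this follows from the derivative bounds, and for other pairs from the fact that $\mathcal R$ oscillates by at most $2d^{-1/3}$ on $\mathcal T$. Apply Lemma \ref{det}(a) to a bounded extension with the same Lipschitz constant. With (\ref{fine}) we obtain
\[
\mathcal R(\xi)=\bar\Psi-\sigma^2/2+o_P(d^{-1/2})\le o_P(d^{-1/2}).
\]
Now (\ref{test}) with $w=\xi$ reads
\[
e^{-\zeta}\le\frac{1+(\Gamma+o_P(1))/\sqrt d}{1+(2\Gamma-o_P(1))/\sqrt d},
\]
and (b) follows.
\end{proof}

\begin{lemma}\label{growth}
There is a universal $C_0$ such that $v(C_0t)-v(t)\ge d$ for $1\le t\le d/C_0$. Moreover, for $d+1\le m\le e^{cd}$,
\[
\log(V_{m+1}/V_m)\ge\frac{cd}{m\log m}.
\]
\end{lemma}

\begin{proof}
Assume $\mu$ isotropic, and let $\mathcal Z_t$ be the centroid body, with support function $\|\langle\theta,X_1\rangle\|_t$. For $1\le t\le d$ one has $|\mathcal Z_t|^{1/d}\asymp\sqrt{t/d}$. The upper bound is due to Paouris. The lower bound is that of Lutwak, Yang and Zhang combined with the slicing theorem; see \cite{BGVV,KL}.

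H\"older's inequality gives $K_t\subseteq e\mathcal Z_t$. Conversely, $q_\theta(s)\le h_{K_t}(\theta)\max(1,s/t)$, and $\langle\theta,X_1\rangle$ has the law of $q_\theta(\mathcal E)$. Using this for $\pm\theta$ gives $\mathcal Z_t\subseteq C(K_t-K_t)$. By the Rogers--Shephard inequality $|K_t|^{1/d}\asymp\sqrt{t/d}$, which proves the first claim. By concavity, $v'(t)\ge cd/t$ in the same range.

Weight the law of $T_m$ by $|K_{T_m}|/V_m$. The new density is proportional to $e^{v(t)-(d+1)t}(1-e^{-t})^{m-d-1}$. The hypothesis on $m$ forces $d$ to be large. Since $v'(t)\le d/t$, the logarithmic derivative of this density is at most $-1$ for $t\ge\log m$. So $T_m\le\log m+1$ with weighted probability at least $1/2$. As $T_{m+1}=T_m+\mathcal E_{m+1}/(m+1)$, formula (\ref{vol}) gives $V_{m+1}/V_m-1\ge c\,v'(\log m+2)/m$, and the second claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{threshold}]
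(a) Put $L=\log(n/d)\asymp\log n$, so that $M_{d/n}=K_L$. By (\ref{slow}), the set $\{|\phi-L|\le s\}$ has volume at most $2(e^{ds/L}-1)|K_L|$. Hence, whenever $L\ge C\sqrt d$,
\begin{equation}\label{I}
I(L):=\int e^{-c\sqrt d\,|\phi(b)-L|}\,db\le C\frac{\sqrt d}L|K_L| .
\end{equation}
We have $|\E T_n-L|\le1/d$ and $\Var T_n\le1/d$, and $T_n$ is log-concave. Thus
\begin{equation}\label{T}
\PP\{|T_n-L|\ge s\}\le Ce^{-cs\sqrt d}.
\end{equation}
By (\ref{vol}), $\big|V_n-|K_L|\big|\le CI(L)$. By Lemma \ref{rep}, and since $\phi(x^*)=\phi(b)+\zeta$,
\[
\E|K_L\setminus P_n|=\int\PP\{T_n<\phi(b)\}\;\PP_{\HH(b)}\{\zeta\le L-\phi(b)\}\,db\le CI(L).
\]
Here we used (\ref{T}) for $\phi(b)\le L$ and Lemma \ref{key}(a) for $\phi(b)>L$. Since $\E|P_n\triangle K_L|=2\E|K_L\setminus P_n|+V_n-|K_L|$, part (a) follows.

(b) Let $p_n(x)=\PP\{x\in P_n\}$. As observed by Wagner and Welzl \cite{WW}, $p_n(x)/\binom n{d+1}$ is a moment sequence. Indeed, almost surely $x\in P_n$ if and only if $x$ lies in exactly one simplex of the Delaunay triangulation. If $\mathcal B$ is the ball circumscribed about $P_{d+1}$, this gives
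\[
p_n(x)=\binom n{d+1}\E\big[\mathbf 1_{\{x\in P_{d+1}\}}(1-\mu(\mathcal B))^{n-d-1}\big].
\]
By Cauchy--Schwarz, for $n\ge2d$ and $1\le k\le n/4$,
\begin{equation}\label{logconvex}
p_n^2\le p_{n-k}\,p_{n+k}\prod_{i=0}^d\Big(1-\frac{k^2}{(n-i)^2}\Big)^{-1}\le e^{Cdk^2/n^2}p_{n-k}\,p_{n+k}.
\end{equation}
Bounding $p_{n+k}$ by $1$ and using Lemma \ref{growth},
\[
\E|P_n\cap P_n'|=\int p_n^2\le\exp\Big(\frac{Cdk^2}{n^2}-\frac{cdk}{n\log n}\Big)V_n .
\]
The choice $k=\lfloor c'n/\log n\rfloor$, with $c'$ small, proves the overlap bound. (The hypothesis on $n$ forces $d$ to be large, so $k\ge1$.)

For any Borel set $A$,
\[
\E|P_n\triangle A|\ge\epsilon:=\int\min(p_n,1-p_n)\ge V_n-\int p_n^2 .
\]
This settles the case $\log n\le C\sqrt d$. Otherwise put $\eta=\sqrt d/\log n$ and $k=\lfloor n/\sqrt d\rfloor$. Lemma \ref{growth} gives $V_{n+k}-V_n\ge c\eta V_n$. The bound (\ref{T}) also holds for $T_{n+2k}$, so $V_{n+2k}-V_n\le C\eta V_n$. Where $p_n>1/2$ we use $p_{n+k}-p_n\le1-p_n$. Where $p_n\le1/2$ we use $p_{n+k}\le C\sqrt{p_np_{n+2k}}$, which follows from (\ref{logconvex}). By Cauchy--Schwarz,
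\[
c\eta V_n\le\int(p_{n+k}-p_n)\le\epsilon+C\sqrt{\epsilon(\epsilon+C\eta V_n)} .
\]
Hence $\epsilon\ge c'\eta V_n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{hull}]
Let $m=m(n)$, $L=\log(n/d)$ and $S=\sum_{j=2}^m\mathcal E_j/j$. Then $\bar S:=\E S=L+O(1/m)$. The maximum of $m$ standard exponentials has the law of $S+\mathcal E$. By (\ref{support}), $h_{\E P_m}=\E h_{K_S}$, as in \cite{MT}. Concavity gives $\E P_m\subseteq K_{\bar S}$, and Vitale's Brunn--Minkowski inequality \cite{V90} gives $\log|\E P_m|\ge\E v(S)$. Therefore
\[
\frac{|K_{\bar S}\setminus\E P_m|}{|K_{\bar S}|}\le v(\bar S)-\E v(S)=\int_0^\infty k_n\,d\kappa .
\]
Here $\kappa=-v''$ is a positive measure with $\kappa[u,\infty)\le d/u$, and $k_n(u)$ equals $\E(u-S)_+$ for $u\le\bar S$ and $\E(S-u)_+$ otherwise.

Since $\E e^{\pm(S-L)}\le C$ and $\PP\{S\le u\}\le m(1-e^{-u})^{m-1}$, we have $k_n(u)\le C\min(1,u^2)e^{-|u-L|}$. The range $u\le L/2$ thus contributes at most $Cde^{-L/2}\le C\sqrt d/L$. Moreover $\sum_nn^{-1}e^{-|u-\log(n/d)|}\le C$ for every $u$, so
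\[
\sum_{n\ge n_0}\frac1n\int_{L/2}^\infty k_n\,d\kappa\le\frac{Cd}{\log n_0}\le C\sqrt d .
\]
Finally $|K_{\bar S}\triangle K_L|\le C(\sqrt d/L)|K_L|$ by (\ref{slow}), and $|K_L|\asymp V_n$. The corollary now follows from Theorem \ref{threshold}(a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{clt}]
Put $L=\log(1/\delta)$. It suffices to prove convergence in law along any sequence with $d\to\infty$ and $L/\sqrt d\to\infty$. Choose $b$ uniformly in $K_L$, run the experiment for $\HH(b)$, and put $\tau=L-\phi(b)$.

By (\ref{slow}), $\PP\{\tau\le s\}\le ds/L$, so $\sqrt d\,\tau\to\infty$ in probability. By Lemma \ref{growth}, for each fixed $t$ we eventually have $\PP\{\phi(b)\le t\}\le e^{-d}$. Thus $D(b)\to0$ in probability. Lemma \ref{key}(b) holds along every sequence, hence uniformly, and so it applies to the random half-space $\HH(b)$. Also, Lemma \ref{key}(a) and the bound $\zeta\ge-1$ show that the negative part of $\sqrt d\,\zeta$ is bounded in $L^2$.

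Apply Lemma \ref{rep} to $F=(L-\phi(x))_+$. Since $\tau-(\tau-\zeta)_+=\min(\zeta,\tau)$, we obtain
\[
|K_L|\,\E\min(\zeta,\tau)=\int_{\{\phi>L\}}\E_{\HH(b)}(L-\phi(b)-\zeta)_+\,db\le\frac{C}{\sqrt d}I(L)\le\frac CL|K_L| ,
\]
by Lemma \ref{key}(a) and (\ref{I}). So $\Xi=\sqrt d\min(\zeta,\tau)$ satisfies $\limsup\E\Xi\le0$ and has uniformly integrable negative part. In particular $\Xi$ is tight, and it equals $\sqrt d\,\zeta$ with probability tending to one.

Let $(\Xi_\infty,\Gamma_\infty)$ be a subsequential limit in law of $(\Xi,\Gamma)$. Lemma \ref{key}(b) gives $\Xi_\infty\ge\Gamma_\infty$, while Fatou's lemma gives $\E\Xi_\infty\le0=\E\Gamma_\infty$. Hence $\Xi_\infty=\Gamma_\infty$, and $\sqrt d\,\zeta=\Gamma+o_P(1)$.

Given $b$, the variable $N^*D(b)$ is independent of $\Gamma$. It is a sum of $d+1$ independent variables with mean $1$, variance $1-D(b)$ and bounded third moments. Since $D(x^*)=D(b)e^{-\zeta}$,
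\[
\frac{N^*D(x^*)-d}{\sqrt d}=\frac{N^*D(b)-d}{\sqrt d}-\Gamma+o_P(1)\Rightarrow2G .
\]

It remains to replace the condition $b\in K_L$ by $x^*\in K_L$. Under the measure $db\,d\PP_{\HH(b)}$ both events have mass $|K_L|$, by Lemma \ref{rep}. By Lemma \ref{key}(a), the event $\{x^*\in K_L,\ b\notin K_L\}$ has mass at most $CI(L)=o(|K_L|)$. So the two conditional laws differ by $o(1)$ in total variation. By Lemma \ref{rep} once more, under the second of them $(x^*,N^*)$ has the law of $(x,N(x))$ with $x$ uniform in $K_L=M_\delta$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{ABP} M. Anttila, K. Ball and I. Perissinaki, The central limit problem for convex bodies, \emph{Trans. Amer. Math. Soc.} 355 (2003).

\bibitem{BBN} K. Ball, F. Barthe and A. Naor, Entropy jumps in the presence of a spectral gap, \emph{Duke Math. J.} 119 (2003).

\bibitem{BKL} P. Bizeul, B. Klartag and J. Lehec, Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture, arXiv:2610.05474.

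\bibitem{BGP} S. Brazitikos, A. Giannopoulos and M. Pafis, Threshold for the expected measure of random polytopes, \emph{Math. Ann.} 388 (2024).

\bibitem{BGVV} S. Brazitikos, A. Giannopoulos, P. Valettas and B.-H. Vritsiou, \emph{Geometry of Isotropic Convex Bodies}, Amer. Math. Soc., 2014.

\bibitem{CFM} D. Cordero-Erausquin, M. Fradelizi and B. Maurey, The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems, \emph{J. Funct. Anal.} 214 (2004).

\bibitem{DGT} N. Dafnis, A. Giannopoulos and A. Tsolomitis, Asymptotic shape of a random polytope in a convex body, \emph{J. Funct. Anal.} 257 (2009).

\bibitem{DFM} M. Dyer, Z. F\"uredi and C. McDiarmid, Volumes spanned by random points in the hypercube, \emph{Random Structures Algorithms} 3 (1992).

\bibitem{Fr} D. Fresen, A multivariate Gnedenko law of large numbers, \emph{Ann. Probab.} 41 (2013).

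\bibitem{FV} D. J. Fresen and R. A. Vitale, Concentration of random polytopes around the expected convex hull, arXiv:1402.2718.

\bibitem{GHK} Y. Gorodzha, S. Hoehner and G. Kur, Approximating the Euclidean ball by polytopes: surprising rates in high dimensions, arXiv:2610.34651.

\bibitem{HLO} S. Hayakawa, T. Lyons and H. Oberhauser, Estimating the probability that a given vector is in the convex hull of a random sample, arXiv:2101.04250.

\bibitem{HKPV} J. B. Hough, M. Krishnapur, Y. Peres and B. Vir\'ag, Determinantal processes and independence, \emph{Probab. Surv.} 3 (2006).

\bibitem{HS} H. Huang and B. Slomka, Approximations of convex bodies by measure-generated sets, \emph{Geom. Dedicata} 200 (2019).

\bibitem{KL} B. Klartag and J. Lehec, Affirmative resolution of Bourgain's slicing problem using Guan's bound, \emph{Geom. Funct. Anal.} 35 (2025).

\bibitem{KM} G. Koshevoy and K. Mosler, Zonoid trimming for multivariate distributions, \emph{Ann. Statist.} 25 (1997).

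\bibitem{MT} I. Molchanov and R. Turin, Convex bodies generated by sublinear expectations of random vectors, arXiv:2006.02186.

\bibitem{SW} R. Schneider and W. Weil, \emph{Stochastic and Integral Geometry}, Springer, 2008.

\bibitem{V90} R. A. Vitale, The Brunn--Minkowski inequality for random sets, \emph{J. Multivariate Anal.} 33 (1990).

\bibitem{V91} R. A. Vitale, Expected absolute random determinants and zonoids, \emph{Ann. Appl. Probab.} 1 (1991).

\bibitem{WW} U. Wagner and E. Welzl, A continuous analogue of the upper bound theorem, \emph{Discrete Comput. Geom.} 26 (2001).

\bibitem{We} J. G. Wendel, A problem in geometric probability, \emph{Math. Scand.} 11 (1962).

\end{thebibliography}

\end{document}
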